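\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of Runge-Kutta Acceleration\\
for Quasi-strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Sra and Jadbabaie proved that explicit Runge-Kutta integration of
the heavy-ball ODE minimizes a sufficiently smooth quasi-strongly convex
function at an accelerated rate, in a region that grows with the condition
number. We give a short, self-contained proof of their theorem. The square
root of their Lyapunov function is globally Lipschitz, so it suffices to
bound the error of one step relative to the size of the vector field. A
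change of scale reduces this bound to Taylor's theorem with absolute
constants. The proof uses no elementary differentials and never
differentiates the Lyapunov function along a numerical step.
\end{abstract}

\section{Introduction}

We consider gradient methods for the unconstrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)
\end{equation}
under two hypotheses, in which $\mu,L>0$ and $s\ge1$ is an integer.
Vectors carry the Euclidean norm and multilinear maps the operator norm.

\begin{assumption}\label{as:qsc}
The function $f$ has a unique minimizer $x^*$ and is quasi-strongly
convex: for every $x$,
\[
f(x^*)\ge f(x)+\inner{\nabla f(x),x^*-x}+\tfrac{\mu}{2}\|x-x^*\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
The function $f$ is $s+1$ times differentiable, and
$\|\nabla^{(n)}f(x)\|\le L$ for every $x$ and $2\le n\le s+1$.
\end{assumption}

Convexity is not assumed. Comparing Assumption~\ref{as:qsc} with the
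second order Taylor bound shows that the condition number $Q=L/\mu$ is at
least $1$.

Gradient descent reduces the error in \eqref{eq:problem} by a constant
factor in $O(Q)$ steps. Zhang, Sra and Jadbabaie \cite[Theorem~4]{ZSJ}
showed that an order-$s$ Runge-Kutta discretization of the heavy-ball ODE
reduces a Lyapunov function by a constant factor in $O(Q^\gamma)$ steps,
where
\[
\gamma=\frac{s+3}{2(s+1)}=\frac12+\frac1{s+1},
\]
provided that its initial value is at most $Q$. For a larger initial
value, that value takes the place of $Q$.

This note gives a simpler proof of that result, for the same algorithm,
hypotheses, Lyapunov function and contraction factor. The statement is
Theorem~\ref{thm:main}.

\section{Related work}

The heavy-ball equation goes back to Polyak \cite{Polyak}, and much of the
recent interest in ODE models of acceleration to Su, Boyd and Cand\`es
\cite{SBC}. Zhang, Mokhtari, Sra and Jadbabaie \cite{ZMSJ} obtained
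acceleration for convex objectives by direct Runge-Kutta discretization,
and \cite{ZSJ} carried this over to the quasi-strongly convex case. In
that case near-optimal global rates are available from a different
algorithm, which uses a line search \cite{HSS}.

The only earlier proof of the theorem that we know is the one in
\cite{ZSJ}. It differentiates the Lyapunov function $s+1$ times, both
along the exact solution and along the numerical step. This takes
expansions indexed by rooted trees, Fa\`a di Bruno's formula, and ten
technical lemmas, which track powers of $Q$ and of the Lyapunov function
and control the latter at the internal stages.

The ingredients of our argument have precedents. Bounding a local error by
its Taylor remainder is Runge's device \cite[Section~II.3]{HNW}. The
analysis in \cite{ZMSJ} also estimates the error in the state before
passing to a Lyapunov function, though it does so with elementary
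differentials. Viswanath \cite{Vis} used Lipschitz Lyapunov functions to
absorb discretization errors. Local error bounds proportional to the size
of the vector field appear in the stability theory of Karafyllis and
Gr\"une \cite{KG}, with constants that depend on the system. Bounds of a
shape similar to our Lemma~\ref{lem:error} were announced for analytic
fields by Murua and Makazaga \cite{MM}. Finally, Orvieto \cite{Orv},
building on \cite{MJ}, rescales around each state by the size of the
vector field there, as we do. He studies modified energies of the Verlet
scheme and obtains, among other results, an $O(Q^{3/4})$ bound for
Polyak's method on strongly convex functions with Lipschitz Hessian.

Our contribution is to observe that two of these ideas together remove the
bookkeeping from \cite{ZSJ}. First, after taking a square root, the only
regularity of the Lyapunov function that we need is an upper bound on its
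Hessian, and its values at the stages play no role. Second, after
rescaling, no parameter of the problem enters the derivative estimates,
so there are no exponents to track.

\section{Preliminaries}

We fix the notation for integrators and then record an elementary fact
about nonnegative functions.

\subsection{Runge-Kutta integration}

Let $\varphi_h(y)$ be the state at time $h$ of the solution of
$\dot y=F(y)$ that starts from $y$.

\begin{definition}\label{def:rk}
An explicit Runge-Kutta integrator with $S$ stages and real coefficients
$a_{ij},b_i$ is the map
\[
\Phi_h(y)=y+h\sum_{i=1}^S b_iF(g_i),\quad
g_i=y+h\sum_{j<i}a_{ij}F(g_j).
\]
It has order $s$ if, whenever $F$ has locally bounded derivatives up to
order $s$,
\begin{equation}\label{eq:order}
\|\Phi_h(y)-\varphi_h(y)\|=O(h^{s+1})\quad\text{as }h\to0 .
\end{equation}
\end{definition}

No uniformity is assumed in \eqref{eq:order}: the implied constant may
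depend on $F$ and $y$ in any way.\footnote{It is enough to require
\eqref{eq:order} for polynomial fields. We use it only to obtain
$R^{(j)}(0)=0$ for $j<s$ in the proof of Lemma~\ref{lem:error}, and these
values are unchanged when the field $G$ there is replaced by its Taylor
polynomial of degree $s$ at $0$.}

\subsection{Square roots of smooth functions}

The following fact is classical; see \cite{Gla}.

\begin{lemma}\label{lem:sqrt}
Let $g\ge0$ be twice differentiable on a Euclidean space, with
$\nabla^2g\preceq\beta I$ and $\beta>0$. Then $\|\nabla g\|^2\le2\beta g$,
and $\sqrt g$ is $\sqrt{\beta/2}$-Lipschitz.
\end{lemma}

\begin{proof}
For all $y$ and $\delta$,
\[
0\le g(y+\delta)\le g(y)+\inner{\nabla g(y),\delta}
+\tfrac\beta2\|\delta\|^2 .
\]
The choice $\delta=-\nabla g(y)/\beta$ gives the first claim. By that
claim, the right side is at most
$(\sqrt{g(y)}+\sqrt{\beta/2}\,\|\delta\|)^2$ for every $\delta$, which
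gives the second.
\end{proof}

\section{Main results}

We recall the algorithm, state the theorem, and derive it from two lemmas
that are proved at the end of the section.

\subsection{Algorithm}

Following \cite{ZSJ}, write the heavy-ball equation
$\ddot x+2\dot x+\nabla f(x)/\mu=0$ in the variables $y=[w;x]$, where
$w=\dot x/\sqrt Q$:
\begin{equation}\label{eq:F}
\dot y=F(y)=
\begin{bmatrix}-2w-\nabla f(x)/(\mu\sqrt Q)\\ \sqrt Q\,w\end{bmatrix}.
\end{equation}
The field $F$ is globally Lipschitz, so its flow exists for all time. The
algorithm fixes an explicit integrator of order $s$ and a step size $h$,
and iterates $y_{k+1}=\Phi_h(y_k)$ at a cost of $S$ gradients per step. In
\cite{ZSJ} it starts from $y_0=[0;x_0]$; we allow any $y_0$.

\subsection{Convergence analysis}

Put $p=x-x^*$, $v=\sqrt Q\,w$ and $\Delta=(f(x)-f(x^*))/\mu$. The Lyapunov
function of \cite{ZSJ} is
\begin{equation}\label{eq:E}
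\cE(y)=2\Delta+\tfrac12\|v\|^2+\tfrac12\|p+v\|^2 .
\end{equation}
Its decay in continuous time is proved there, and we include the
computation for completeness.

\begin{lemma}\label{lem:flow}
For all $y$ and $h\ge0$, $\cE(\varphi_h(y))\le e^{-h/2}\cE(y)$.
\end{lemma}

\begin{proof}
Let $q=\nabla f(x)/\mu$. Then $\dot p=v$ and $\dot v=-2v-q$, and
Assumption~\ref{as:qsc} reads $\inner{p,q}\ge\Delta+\frac12\|p\|^2$. Hence
\begin{align*}
\dot\cE&=2\inner{q,v}-\inner{v,2v+q}-\inner{p+v,v+q}\\
&=-3\|v\|^2-\inner{p,v}-\inner{p,q}\\
&\le-\Delta-\tfrac52\|v\|^2-\tfrac12\|p+v\|^2\le-\tfrac12\cE .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
For every explicit Runge-Kutta integrator of order $s$ there is a constant
$c>0$, depending only on the integrator, with the following property. Let
$f$ satisfy Assumptions~\ref{as:qsc} and~\ref{as:smooth}, and let
$M=\max\{\cE(y_0),Q\}$. If
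\begin{equation}\label{eq:step}
0<h\le c\,Q^{-1/(2s)}M^{-1/2},
\end{equation}
and in particular if $0<h\le cM^{-\gamma}$, then for all $N\ge0$,
\begin{equation}\label{eq:rate}
\cE(y_N)\le(1-h/4)^N\,\cE(y_0).
\end{equation}
With $h=cM^{-\gamma}$ and $0<\epsilon\le\mu\cE(y_0)/2$, the accuracy
$f(x_N)-f(x^*)\le\epsilon$ is reached within
$O\bigl(SM^\gamma\log(\mu\cE(y_0)/\epsilon)\bigr)$ gradient evaluations.
\end{theorem}

Three remarks relate this statement to \cite[Theorem~4]{ZSJ}. First, the
condition $h\le cM^{-\gamma}$ is exactly the one imposed there, with
$c(s)=(2c)^{-(s+1)}$. The wider range \eqref{eq:step} allows $\gamma$ to
be replaced by $\frac12+\frac1{2s}$. This gain is not stated in
\cite{ZSJ}, but it can also be extracted from the final estimate of that
paper's proof.

Second, the constant depends on the coefficients of the integrator, as do
the constants in \cite[Lemmas~11--14]{ZSJ}. The notation $c(s)$ has to be
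read in this way. Indeed, let $Y_0=y$ and $Y_{k+1}=y+hF(Y_k)$. Adding
$\theta(Y_{s+1}-Y_s)=O(h^{s+1})$ to $\Phi_h(y)$ gives another explicit
integrator of order $s$. For $f(x)=\frac\mu2\|x\|^2$ we have $F(y)=Ay$
with $A$ invertible, and the added term is $\theta(hA)^{s+1}y$. So no
$h>0$ works for all $\theta$.

Third, the logarithm is printed in \cite{ZSJ} as
$\log(\cE(y_0)/(\mu\epsilon))$. Our bound implies that one when $\mu\le1$.
In general $\mu$ belongs in the numerator, since multiplying $f$, $\mu$
and $L$ by a constant scales the suboptimality but changes neither the
iterates nor $\cE$.

\subsection{Proof of main theorem}

Let $V=\sqrt{\cE}$. In time $h$ the flow removes at least a fraction $h/5$
of $V$, and we show that the numerical error gives back at most $h/20$.

Let $C\ge1$ be the constant of Lemma~\ref{lem:error} below, and set
\[
\lambda=5\sqrt M,\qquad c=\tfrac15(200C)^{-1/s}.
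\]
Condition \eqref{eq:step} then says that
\begin{equation}\label{eq:small}
10\,C\sqrt Q\,(\lambda h)^s\le\tfrac1{20}.
\end{equation}
In particular $h\le\lambda h\le1$, and so
$e^{-h/4}\le(1+h/4)^{-1}\le1-h/5$.

Suppose that $\cE(y)\le M$. By parts (a) and (b) of
Lemma~\ref{lem:bounds}, Lemma~\ref{lem:error} applies at $y$ and gives
\[
\|\Phi_h(y)-\varphi_h(y)\|\le5Ch(\lambda h)^s\,V(y).
\]
Now Lemma~\ref{lem:bounds}(c), Lemma~\ref{lem:flow} and \eqref{eq:small}
yield
\begin{align*}
V(\Phi_h(y))&\le V(\varphi_h(y))+2\sqrt Q\,\|\Phi_h(y)-\varphi_h(y)\|\\
&\le\bigl(1-\tfrac h5+\tfrac h{20}\bigr)V(y).
\end{align*}
Since $(1-\frac{3h}{20})^2\le1-\frac h4$ for $0\le h\le1$, we get
$\cE(\Phi_h(y))\le(1-\frac h4)\cE(y)\le M$. Induction from $y_0$ proves
\eqref{eq:rate}.

The condition $h\le cM^{-\gamma}$ implies \eqref{eq:step} because
$1\le Q\le M$ and $\frac1{2s}\le\frac1{s+1}$. The gradient count follows
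from
$f(x_N)-f(x^*)\le\frac\mu2\cE(y_N)\le\frac\mu2e^{-Nh/4}\cE(y_0)$. \qed

\subsection{Technical lemmas}

The first lemma is read off from the formulas for $F$ and $\cE$. Its parts
(a) and (b) correspond to \cite[Lemmas~6 and~5]{ZSJ}.

\begin{lemma}\label{lem:bounds}
The following hold on all of $\R^{2d}$:
\begin{enumerate}
\item[(a)] $\|\nabla^{(n)}F\|\le3\sqrt Q$ for $1\le n\le s$;
\item[(b)] $\|F\|\le5\sqrt{\cE}$;
\item[(c)] $\sqrt{\cE}$ is $2\sqrt Q$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $F(y)=[-2w;0]+\sqrt Q\,[-\nabla f(x)/L;\,w]$. The first term is
linear of norm $2$. By Assumption~\ref{as:smooth}, the derivatives of
orders $1,\dots,s$ of the last bracket have norm at most $1$.

(b) Lemma~\ref{lem:sqrt}, applied to $f-f(x^*)$, gives
$\|\nabla f(x)\|^2\le2L\mu\Delta$. Therefore
\[
\|F(y)\|^2\le8\|w\|^2+4\Delta+Q\|w\|^2\le18\,\cE(y).
\]

(c) As functions of $y=[w;x]$, the three terms of \eqref{eq:E} have
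Hessians of norm at most $2Q$, $Q$ and $Q+1$. Apply Lemma~\ref{lem:sqrt}
with $\beta=8Q$.
\end{proof}

The second lemma makes the order condition uniform. It holds for a general
vector field in any dimension.

\begin{lemma}\label{lem:error}
For every explicit integrator of order $s$ there is a constant $C\ge1$,
depending only on the integrator, with the following property. Suppose
that $\|\nabla^{(n)}F\|\le\lambda$ everywhere for $1\le n\le s$, that
$\|F(y)\|\le\lambda$, and that $0<h\le1/\lambda$. Then
\[
\|\Phi_h(y)-\varphi_h(y)\|\le C\,h(\lambda h)^s\,\|F(y)\| .
\]
\end{lemma}

\begin{proof}
\emph{Rescaling.} Let $r=\|F(y)\|$. If $r=0$, both maps fix $y$. Otherwise
put $\rho=r/\lambda\le1$ and $G(u)=F(y+\rho u)/r$. Then
\begin{equation}\label{eq:unit}
\|G(0)\|=1,\quad \|\nabla^{(n)}G\|\le\rho^{n-1}\le1\quad(1\le n\le s),
\end{equation}
and hence $\|G(u)\|\le1+\|u\|$. For $t\in[0,1]$, define the solution and
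the stages for $G$, started at the origin, by
\[
\dot z=G(z),\quad z(0)=0,\qquad u_i(t)=t\sum_{j<i}a_{ij}G(u_j(t)).
\]
Substitution shows that $\varphi_h(y)=y+\rho z(\lambda h)$ and
$g_i=y+\rho u_i(\lambda h)$. Consequently
\begin{equation}\label{eq:R}
\Phi_h(y)-\varphi_h(y)=rh\,R(\lambda h),
\end{equation}
where
\[
R(t)=\sum_{i=1}^Sb_iG(u_i(t))-\int_0^1G(z(\tau t))\,d\tau .
\]
It remains to show that $\|R(t)\|\le Ct^s$ on $[0,1]$.

\emph{Bounded derivatives.} For a curve $u$ on $[0,1]$, write
$|u|_k=\max_{0\le j\le k}\sup_t\|u^{(j)}(t)\|$. By the chain and product
rules, for $1\le j\le s$ the derivative $(G\circ u)^{(j)}$ is a sum of at
most $j!$ terms $\nabla^{(m)}G(u)[u^{(i_1)},\dots,u^{(i_m)}]$ with
$1\le m,i_1,\dots,i_m\le j$. So, with $P(a)=s!\,(1+a)^s$,
\eqref{eq:unit} gives
\[
|G\circ u|_k\le P(|u|_k)\qquad(0\le k\le s).
\]
Insert this in the equations for $z$ and $u_i$, and use
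$(tu)^{(j)}=tu^{(j)}+ju^{(j-1)}$. We obtain
\begin{align*}
|z|_{k+1}&\le P(|z|_k)\qquad(0\le k<s),\\
|u_i|_s&\le(s+1)\sum_{j<i}|a_{ij}|\,P(|u_j|_s).
\end{align*}
These recursions start from $u_1=0$ and from $|z|_0\le e-1$, which is
Gr\"onwall's inequality for $\|\dot z\|\le1+\|z\|$. They involve nothing
but $s$ and the $a_{ij}$. Differentiating under the integral, which these
bounds justify, we conclude that
\[
|R|_s\le\sum_{i=1}^S|b_i|\,P(|u_i|_s)+P(|z|_s)\le C
\]
for some $C\ge1$ that depends only on the integrator.

\emph{Taylor's theorem.} By \eqref{eq:order} and \eqref{eq:R},
$R(t)=O(t^s)$ as $t\to0$. Thus $R^{(j)}(0)=0$ for $j<s$, and Taylor's
inequality gives $\|R(t)\|\le|R|_s\,t^s\le Ct^s$ on $[0,1]$.
\end{proof}

\section{Conclusion}

The theorem of Zhang, Sra and Jadbabaie follows from one comparison. Over
a step of length $h$, the flow lowers $\sqrt{\cE}$ by a relative amount of
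order $h$, while the integrator raises it by a relative amount
$O(h\sqrt Q\,(h\sqrt M)^s)$. Quasi-strong convexity supplies the first
estimate, and high order smoothness the second. The initial value
$\cE(y_0)$ restricts the step size at a single point, the requirement
$\rho\le1$ in \eqref{eq:unit}. This explains why the guaranteed region of
acceleration, $\cE(y_0)\le Q$, grows with the condition number.

\end{document}
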